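# Brownian Bandits with Mortal Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the index theorem for a bandit whose arms are independent one-dimensional Brownian motions with nonnegative, bounded, continuous reward rates. There is a strategy that follows the leader among the Gittins indices $\Gamma_i$, every such strategy is optimal, and the value is the expected discounted integral of the largest lower envelope of the indices. No assumption is made on the shape of the rewards. The proof replaces discounting at rate $\lambda$ by an independent exponential lifetime $\xi_i$ for each arm. One identity then shows that no strategy earns more than

$$\frac1\lambda\,\mathbf E_x\max_i\ \min_{0\le s\le \xi_i}\Gamma_i(B^i_s),$$

and that following the leader earns exactly this amount. The argument uses no optimal stopping theory, stochastic calculus or excursion theory.

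*Key words:* Gittins index, multi-armed bandit, Brownian motion, killing, future minimum

*AMS Subject Classification:* Primary 93E20, Secondary 60J65, 60G40

## 1 Introduction.

For $i=1,\dots,d$, let $B^i$ be a one-dimensional Brownian motion with respect to a filtration $\mathcal F^i$. The $d$ filtrations are independent and satisfy the usual conditions, and under $\mathbf P_x$ the motions start from $x=(x_1,\dots,x_d)$. For $s\in[0,\infty)^d$ put $\mathcal F_s=\bigvee_i\mathcal F^i_{s_i}$, and put $\mathcal F_\infty=\bigvee_i\mathcal F^i_\infty$. Vectors are ordered coordinatewise.

A *strategy* is a process $T=(T_1,\dots,T_d)$ such that, for all $t\ge0$ and $s\in[0,\infty)^d$,

$$T(0)=0,\qquad T\text{ is nondecreasing},\qquad \sum_iT_i(t)=t, \tag{1.1}$$

$$\{T(t)\le s\}\in\mathcal F_s. \tag{1.2}$$

Thus $T_i(t)$ is the time that arm $i$ has received by calendar time $t$. By (1.1), each $T_i$ is continuous. Given reward functions $r_i$ and a discount rate $\lambda>0$, the payoff of $T$ and the value of the bandit are

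$$R_T(x)=\sum_i\mathbf E_x\int_0^\infty e^{-\lambda t}r_i(B^i_{T_i(t)})\,dT_i(t),\qquad v(x)=\sup_TR_T(x). \tag{1.3}$$

The *index* of arm $i$ in state $y$ is

$$\Gamma_i(y)=\sup_{\tau>0}\frac{\mathbf E_y\int_0^\tau e^{-\lambda s}r_i(B^i_s)\,ds}{\mathbf E_y\int_0^\tau e^{-\lambda s}\,ds}, \tag{1.4}$$

where $\tau$ ranges over the positive stopping times of $B^i$. We allow stopping times to be infinite, which does not change (1.4), and we read $e^{-\lambda\tau}f(B^i_\tau)$ as $0$ on $\{\tau=\infty\}$. Write

$$X_i(s)=\Gamma_i(B^i_s),\qquad \underline X_i(s)=\inf_{[0,s]}X_i$$

for the index process and its lower envelope. Say that $T_i$ *increases at* $t$ if $T_i(t')>T_i(t)$ for all $t'>t$. A strategy *follows the leader* if, almost surely, for all $i$ and $t$,

$$T_i\text{ increases at }t\quad\Longrightarrow\quad X_i(T_i(t))=\max_jX_j(T_j(t)). \tag{1.5}$$

Our purpose is to prove Theorem (1.5) of Mandelbaum and Vanderbei [MV93], under their standing assumption that rewards are bounded and continuous.

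(1.6) **Theorem** *Let $r_1,\dots,r_d$ be nonnegative, bounded and continuous. Then some strategy follows the leader. Every strategy $T^*$ that does so is optimal, and*

$$v(x)=\mathbf E_x\int_0^\infty e^{-\lambda t}\max_j\underline X_j(T^*_j(t))\,dt,\qquad x\in\mathbb R^d. \tag{1.7}$$

Diffusion bandits with increasing rewards were solved by Karatzas [Kar84] and Mandelbaum [Man87]. In [MV93] the theorem is reduced, through the Hamilton–Jacobi–Bellman equation, to regularity hypotheses on a family of optimal stopping problems. These hypotheses are then treated for certain monotone and unimodal rewards.

Index theorems for far more general arms were proved by El Karoui and Karatzas [EK94] using the martingale theory of optimal stopping, and by Kaspi and Mandelbaum [KM98] using excursion theory. The shortest proofs we know are those of Bank and Küchler [BK07], who rely on the representation theorem of [BE04], and of Bao, Cai and Wu [BCW18], who use a family of stopping problems with random discounting.

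A theorem for general arms must restrict what happens at ties. For example, take two deterministic arms that each pay at the bounded, strictly increasing rate $\rho(s)$ after $s$ units of use. Sharing time equally follows the leader, but it earns $\rho(t/2)$ at time $t$, whereas one arm alone earns $\rho(t)$. So the word "every" in Theorem (1.6) requires a property of Brownian motion.

The proof below is confined to Brownian arms and uses three facts about them:

- the strong Markov property;
- the path returns to its starting point at arbitrarily small positive times;
- $e^{-\lambda t}\cosh(\sqrt{2\lambda}\,B_t)$ is a martingale.

No optimal stopping problem is solved, and there is no reduction to a bandit with decreasing rewards.

Several ideas are borrowed. The lower envelope is Weber's prevailing charge [Web92]. Games that end when one arm halts are studied in discrete time in [DTW03] and [CKR23]. The bound displayed in the abstract is a form of Whittle's formula [Whi80], with discrete analogues in [DTW03] and [GJSS19]. The one-arm identity (2.1) is known (see [MV93, Section 4], [EK94], [BE04]), and regarding the index as a nonlinear operator applied to a potential, as in Section 3, follows [EF05] and [FK07]. Revealing all arms but one in advance is a standard device, and so is the priority rule of Section 4 (see [Man87], [EK94], [KM98]). What we have not seen elsewhere is the payoff identity (2.6), the treatment of ties by last minima, and the direct proof of (2.1) by a maximum principle.

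Section 2 deduces optimality and (1.7) from two properties of a single arm, and Section 3 proves those properties. Section 4 constructs a strategy that follows the leader. Throughout, the $r_i$ are continuous and $0\le r_i\le M$, so that also $0\le\Gamma_i\le M$.

## 2 The Bandit with Mortal Arms.

Enlarge the probability space to carry independent exponential *lifetimes* $\xi_1,\dots,\xi_d$ of rate $\lambda$, independent of $\mathcal F_\infty$. Think of arm $i$ as dying once it has received $\xi_i$ units of time. Strategies do not observe the deaths and simply run on. Define the *future minimum* of the index by

$$J_i(s)=\begin{cases}\inf_{[s,\xi_i]}X_i,& 0\le s<\xi_i,\\[2pt] 0,&\xi_i\le s\le\infty.\end{cases}$$

This process is nondecreasing while the arm lives and drops to zero when it dies. We shall see that the payoff from an arm is $1/\lambda$ times the expected net fall of $J_i$ up to the first death. Only the arm that dies first can make a positive contribution.

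The link between $J_i$ and the reward is the one-arm identity

$$\mathbf E_y\,r_i(B^i_{\xi_i})=\mathbf E_y\,J_i(0),\qquad y\in\mathbb R. \tag{2.1}$$

(2.2) **Theorem** *Suppose that each $\Gamma_i$ is continuous and that (2.1) holds. Then every strategy $T$ satisfies*

$$\lambda R_T(x)\le\mathbf E_x\max_iJ_i(0).$$

*If $T$ follows the leader, then equality holds, and (1.7) holds with $T^*=T$.*

**Proof.** *Step 1: stopping times.* Fix a strategy $T$ and put $\theta_j(a)=\inf\{t:T_j(t)>a\}$ for $a\ge0$. By continuity of $T_j$,

$$t\le\theta_j(a)\iff T_j(t)\le a. \tag{2.3}$$

If $\theta_j(a)$ is finite, then at that time $T_j$ equals $a$ and increases. We write $T_j(\infty)=\lim_{t\to\infty}T_j(t)$.

Let $\mathcal H^i$ be the smallest right-continuous filtration that contains $\mathcal F^i$ and in which $\mathcal F^j_\infty$ and $\xi_j$ are known at time $0$ for all $j\ne i$. By independence, $B^i$ is an $\mathcal H^i$-Brownian motion, and $\xi_i$ is independent of $\mathcal H^i_\infty$. We claim that, for $j\neq i$ and any $\mathcal H^i_0$-measurable $a\ge0$,

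$$T_i(\theta_j(a))\text{ is an }\mathcal H^i\text{-stopping time.} \tag{2.4}$$

Indeed, for every $\varepsilon>0$, (2.3) and the continuity of $T_i$ give

$$\{T_i(\theta_j(a))>s\}=\bigcup_{t\in\mathbb Q_+}\{s<T_i(t)\le s+\varepsilon,\ T_j(t)\le a\}.$$

By (1.2), the event $\{T_i(t)\le s+\varepsilon\}$ and the restriction of $T(t)$ to it are $\mathcal H^i_{s+\varepsilon}$-measurable. So the union lies in $\mathcal H^i_{s+\varepsilon}$, and (2.4) follows by right-continuity.

*Step 2: the payoff of an arbitrary strategy.* Put

$$\eta_i=\min_{j\ne i}\theta_j(\xi_j),\qquad \tau_i=T_i(\eta_i),$$

with $\min\emptyset=\infty$. Thus $\tau_i$ is the time that arm $i$ receives before some other arm dies. By (2.4) it is an $\mathcal H^i$-stopping time, and in particular it is independent of $\xi_i$.

By (2.3), $\mathbf P_x(t\le\eta_i\mid\mathcal F_\infty)=\prod_{j\ne i}e^{-\lambda T_j(t)}=e^{-\lambda(t-T_i(t))}$. Writing $u_i(y)$ for the common value in (2.1), we obtain

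$$\begin{aligned}
\lambda\,\mathbf E_x\int_0^\infty e^{-\lambda t}r_i(B^i_{T_i(t)})\,dT_i(t)
&=\lambda\,\mathbf E_x\int_0^{\eta_i}e^{-\lambda T_i(t)}r_i(B^i_{T_i(t)})\,dT_i(t)\\
&=\lambda\,\mathbf E_x\int_0^{\tau_i}e^{-\lambda s}r_i(B^i_s)\,ds\\
&=u_i(x_i)-\mathbf E_x\,e^{-\lambda\tau_i}u_i(B^i_{\tau_i})\\
&=\mathbf E_x\,[J_i(0)-J_i(\tau_i)].
\end{aligned}\tag{2.5}$$

The last two equalities are the strong Markov property at $\tau_i$, applied first to the left side of (2.1) and then, with the lack of memory of $\xi_i$, to the right side.

Let $\zeta=\min_j\theta_j(\xi_j)$ be the calendar time of the first death, and let $K$ be the least $j$ attaining the minimum. By (2.3), $\mathbf P_x(t\le\zeta\mid\mathcal F_\infty)=e^{-\lambda t}$, so $\zeta$ is exponential with rate $\lambda$ and independent of $\mathcal F_\infty$. Also $T_j(\zeta)\le\xi_j$ for all $j$.

We have $\tau_K\ge T_K(\zeta)=\xi_K$, so $J_K(\tau_K)=0$. Summing (2.5) over $i$ therefore gives

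$$\lambda R_T(x)=\mathbf E_x\Big[J_K(0)-\sum_{i\ne K}\big(J_i(\tau_i)-J_i(0)\big)\Big]. \tag{2.6}$$

For $i\ne K$ we have $\tau_i=T_i(\zeta)\le\xi_i$. The inequality is almost surely strict, because $\mathbf P_x(\tau_i=\xi_i)=0$ by independence. Since $J_i$ is nondecreasing on $[0,\xi_i)$, each term of the sum in (2.6) is nonnegative. This proves the upper bound.

*Step 3: following the leader.* From now on let $T$ follow the leader. Let $\ell_i$ be the last time in $[0,\xi_i]$ at which $X_i$ takes its minimum value $J_i(0)$, and put $t_i=\theta_i(\ell_i)$. Then

$$t_i\le\zeta\quad\Longrightarrow\quad J_j(0)\le X_j(T_j(t_i))\le J_i(0)\quad\text{for all }j. \tag{2.7}$$

The first inequality holds because $T_j(t_i)\le\xi_j$. The second holds because $T_i$ increases at $t_i$, so that arm $i$ is then a leader, with index $X_i(\ell_i)=J_i(0)$.

Since $t_K\le\theta_K(\xi_K)=\zeta$, we may take $i=K$ in (2.7). This bounds both $J_j(0)$ and $\underline X_j(T_j(\zeta))$ by $J_K(0)$, and both bounds are attained at $j=K$. Hence

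$$J_K(0)=\max_jJ_j(0)=\max_j\underline X_j(T_j(\zeta)). \tag{2.8}$$

*Step 4: the sum in (2.6) vanishes.* Suppose that $J_i(\tau_i)>J_i(0)$ for some $i\ne K$. Then $\ell_i<T_i(\zeta)\le\xi_i$, and so $t_i<\zeta$. Applying (2.7) to both $i$ and $K$ gives

$$J_K(0)\le X_K(T_K(t_i))\le J_i(0)\le X_i(T_i(t_K))\le J_K(0),$$

so these numbers are all equal. As $\ell_K$ and $\ell_i$ are the *last* times at which the minima are attained, $T_K(t_i)\le\ell_K$ and $T_i(t_K)\le\ell_i$. By (2.3), $t_i=t_K$. Thus, with $k=K$,

$$T_i(t_k)=\ell_i<\xi_i. \tag{2.9}$$

But for each fixed pair $k\ne i$, the event (2.9) has probability zero. Indeed, $\ell_k$ is $\mathcal H^i_0$-measurable, so $S=T_i(t_k)$ is an $\mathcal H^i$-stopping time by (2.4). Almost surely on $\{S<\infty\}$, the path $B^i$ returns to $B^i_S$ at times arbitrarily soon after $S$. On the event (2.9), this contradicts the definition of $\ell_i$.

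So (2.6) reduces to $\lambda R_T(x)=\mathbf E_xJ_K(0)$. By the first equality in (2.8), $T$ attains the upper bound and is optimal. The second equality gives (1.7), because $\zeta$ is exponential with rate $\lambda$ and independent of $\mathcal F_\infty$. □

We still have to verify the two hypotheses of Theorem (2.2) and to produce a strategy satisfying (1.5).

## 3 The Index of a Single Arm.

In this section there is one arm, so we drop the label $i$ and let $x$ denote a real number.

(3.1) **Theorem** *If $r$ is continuous and $0\le r\le M$, then $\Gamma$ is continuous and (2.1) holds.*

**Proof.** Write $B=x+W$ with $W_0=0$. Definition (1.4) can be read as

$$\Gamma(x)=\sup_{\tau>0}\mathbf E\,[\,r(x+W_\xi)\mid\xi\le\tau\,],$$

where $\tau$ ranges over stopping times of $W$. We have $\mathbf EW_\xi^2=1/\lambda$, and by the strong Markov property

$$\mathbf E\,[W_\xi^2;\ \xi>\tau]=\mathbf E\,[W_\tau^2+1/\lambda;\ \xi>\tau]\ge\mathbf P(\xi>\tau)/\lambda.$$

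Subtracting shows that $\mathbf E[W_\xi^2\mid\xi\le\tau]\le1/\lambda$ for every $\tau>0$. By Chebyshev's inequality, for every $a>0$,

$$|\Gamma(x)-\Gamma(y)|\le\sup_{|z|\le a}|r(x+z)-r(y+z)|+\frac M{\lambda a^2}.$$

Letting $y\to x$ and then $a\to\infty$ proves that $\Gamma$ is continuous. By bounded convergence, the two sides of (2.1),

$$u(x)=\mathbf E\,r(x+W_\xi),\qquad w(x)=\mathbf E\min_{0\le s\le\xi}\Gamma(x+W_s),$$

are bounded continuous functions.

For a function $f$ and a stopping time $\tau>0$, put

$$Q_\tau f(x)=\frac{f(x)-\mathbf E_x\,e^{-\lambda\tau}f(B_\tau)}{1-\mathbf E_x\,e^{-\lambda\tau}}.$$

We claim that

$$\sup_{\tau>0}Q_\tau u(x)=\Gamma(x)=\sup_{\tau>0}Q_\tau w(x). \tag{3.2}$$

By the strong Markov property, $Q_\tau u(x)$ is the ratio in (1.4), which gives the first equality. Likewise,

$$Q_\tau w(x)=\frac{\mathbf E_x[J(0)-J(\tau)]}{\mathbf P_x(\xi\le\tau)}.$$

The difference $J(0)-J(\tau)$ is at most $0$ on $\{\tau<\xi\}$, and it equals $J(0)\le\Gamma(x)$ on $\{\xi\le\tau\}$. So $Q_\tau w(x)\le\Gamma(x)$. Now take $\tau=\inf\{s:X(s)\le\Gamma(x)-\varepsilon\}$, which is positive by continuity. For this $\tau$ the difference is $0$ on $\{\tau<\xi\}$ and at least $\Gamma(x)-\varepsilon$ on $\{\xi\le\tau\}$. So $Q_\tau w(x)\ge\Gamma(x)-\varepsilon$, and (3.2) follows.

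Finally, (3.2) forces $u=w$. Let $(f,g)$ be either $(u,w)$ or $(w,u)$, let $\delta>0$, and put $c(x)=\cosh(\sqrt{2\lambda}\,x)$. Since $e^{-\lambda t}c(B_t)$ is a positive martingale, $Q_\tau c\ge0$. The continuous function $\varphi=f-g-\delta c$ tends to $-\infty$ as $|x|\to\infty$, so it attains its maximum $m$ at some point $x$. From $\varphi\le m=\varphi(x)$ we get $Q_\tau\varphi(x)\ge m$, and hence

$$Q_\tau f(x)\ge Q_\tau g(x)+m\qquad\text{for every }\tau>0.$$

Taking suprema and using (3.2) gives $m\le0$. Thus $f\le g+\delta c$ everywhere, and letting $\delta\downarrow0$ gives $f\le g$. □

## 4 A Strategy That Follows the Leader.

The construction brings all the indices down through each level together. Arms that linger at the same level are served one at a time, in numerical order.

(4.1) **Theorem** *If each $\Gamma_i$ is continuous with values in $[0,M]$, then there is a strategy that follows the leader.*

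**Proof.** Put $\sigma_i(\gamma)=\inf\{s\ge0:X_i(s)\le\gamma\}$ and $\sigma=(\sigma_1,\dots,\sigma_d)$. Each $\sigma_i$ is nonincreasing and right-continuous in $\gamma$. It is infinite for $\gamma<0$, zero for $\gamma\ge M$, and has left limits $\sigma_i(\gamma-)=\inf\{s\ge0:X_i(s)<\gamma\}$. Let $C$ be the set of points $p\in[0,\infty)^d$ such that, for some $\gamma$ and $k$,

$$p_j=\sigma_j(\gamma-)\ \ (j<k),\qquad \sigma_k(\gamma)\le p_k\le\sigma_k(\gamma-),\qquad p_j=\sigma_j(\gamma)\ \ (j>k). \tag{4.2}$$

For a fixed $\gamma$ with $\sigma(\gamma)$ finite, these points form a staircase from $\sigma(\gamma)$ towards $\sigma(\gamma-)$ that raises one coordinate at a time. It ends in a half-line if some $\sigma_k(\gamma-)$ is infinite. Since $\sigma(\gamma-)\le\sigma(\gamma')$ for $\gamma'<\gamma$, the set $C$ is totally ordered.

Given $t\ge0$, let $\gamma$ be the least number with $\sum_i\sigma_i(\gamma)\le t$. Then $t\le\sum_i\sigma_i(\gamma-)$, so the staircase at level $\gamma$ contains a point whose coordinates sum to $t$. Call it $T(t)$. This recipe makes $T(t)$ a Borel function of the paths $X_1,\dots,X_d$. Because $C$ is totally ordered, $T(t)$ is its only point with sum $t$, and (1.1) holds.

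Next we check (1.2). Write $p\ll s$ if $p_j<s_j$ for all $j$. Stopping each path $X_j$ at $s_j$ changes neither $\sigma_j(\gamma)\wedge s_j$ nor $\sigma_j(\gamma-)\wedge s_j$. So it does not change which points $p\ll s$ satisfy (4.2). Therefore $\{T(t)\ll s\}\in\mathcal F_s$, and hence $\{T(t)\le s\}\in\bigcap_{s'\gg s}\mathcal F_{s'}$. This intersection equals $\mathcal F_s$. Indeed, for bounded $\mathcal F^i_\infty$-measurable $Z_i$,

$$\mathbf E_x\Big[\prod_iZ_i\,\Big|\,\mathcal F_s\Big]=\prod_i\mathbf E_x[Z_i\mid\mathcal F^i_{s_i}]$$

is right-continuous in $s$, and such products span a dense subspace of $L^2(\mathcal F_\infty)$.

It remains to check (1.5). Let $p=T(t)$, with $\gamma$ and $k$ as in (4.2), and suppose that $p_i>0$ and $X_i(p_i)<X_j(p_j)$. From $0<p_i\le\sigma_i(\gamma-)$ we get $X_i(p_i)\ge\gamma$, so $X_j(p_j)>\gamma$. But $X_j\le\gamma$ at the times $\sigma_j(\gamma)$ and $\sigma_j(\gamma-)$ whenever they are finite. Hence $j=k$, and $p$ is interior to a segment of $C$ parallel to the $j$th axis. So $T_i$ is constant near $t$.

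Now suppose that $T_i$ increased at a time $t_0$ at which arm $i$ is not a leader. On some interval $(t_0,t_0+\varepsilon)$, arm $i$ would still not be a leader, and $T_i$ would be positive. By the previous paragraph and continuity, $T_i$ would be constant on $[t_0,t_0+\varepsilon)$, which is a contradiction. □

Theorem (3.1) supplies the hypotheses of Theorems (2.2) and (4.1), and those two together prove Theorem (1.6).

## References

[BCW18] W. Bao, X. Cai, and X. Wu. A general framework of multi-armed bandit processes by arm switch restrictions. arXiv:1808.06314, 2018.

[BE04] P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. *Ann. Probab.*, 32:1030–1067, 2004.

[BK07] P. Bank and C. Küchler. On Gittins' index theorem in continuous time. *Stochastic Process. Appl.*, 117:1357–1371, 2007.

[CKR23] W. Cowan, M.N. Katehakis, and S.M. Ross. Optimal activation of halting multi-armed bandit models. arXiv:2304.10302, 2023.

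[DTW03] I. Dumitriu, P. Tetali, and P. Winkler. On playing golf with two balls. *SIAM J. Discrete Math.*, 16:604–615, 2003.

[EF05] N. El Karoui and H. Föllmer. A non-linear Riesz representation in probabilistic potential theory. *Ann. Inst. H. Poincaré Probab. Statist.*, 41:269–283, 2005.

[EK94] N. El Karoui and I. Karatzas. Dynamic allocation problems in continuous time. *Ann. Appl. Probab.*, 4:255–286, 1994.

[FK07] H. Föllmer and T. Knispel. Potentials of a Markov process are expected suprema. *ESAIM Probab. Stat.*, 11:89–101, 2007.

[GJSS19] A. Gupta, H. Jiang, Z. Scully, and S. Singla. The Markovian price of information. arXiv:1902.07856, 2019.

[Kar84] I. Karatzas. Gittins indices in the dynamic allocation problem for diffusion processes. *Ann. Probab.*, 12:173–192, 1984.

[KM98] H. Kaspi and A. Mandelbaum. Multi-armed bandits in discrete and continuous time. *Ann. Appl. Probab.*, 8:1270–1290, 1998.

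[Man87] A. Mandelbaum. Continuous multi-armed bandits and multiparameter processes. *Ann. Probab.*, 15:1527–1556, 1987.

[MV93] A. Mandelbaum and R.J. Vanderbei. Brownian bandits. DIMACS Technical Report 93-74, 1993.

[Web92] R. Weber. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*, 2:1024–1033, 1992.

[Whi80] P. Whittle. Multi-armed bandits and the Gittins index. *J. Roy. Statist. Soc. Ser. B*, 42:143–149, 1980.
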